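\documentclass{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\EXP}{\textsf{EXP}}
\newcommand{\mpinf}{\underline{\mathsf{MP}}}
\newcommand{\mpsup}{\overline{\mathsf{MP}}}
\newcommand{\MPInf}{\textsf{MPInf}}
\newcommand{\MPSup}{\textsf{MPSup}}
\newcommand{\DirFix}{\textsf{DirFix}}
\newcommand{\Fix}{\textsf{Fix}}
\newcommand{\AFix}{\textsf{AFix}}
\newcommand{\Cheap}{\mathsf{Cheap}}
\newcommand{\Idle}{\mathsf{Idle}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\Obs}{\mathit{Obs}}

\title{Mean-Payoff Games with Partial Observation Are Decidable\\
When Cycle Signs Do Not Mix}
\author{Claude}
\date{Autonomous unpublished manuscript}

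\begin{document}

\maketitle

\begin{abstract}
Mean-payoff games with partial observation are undecidable, and window
objectives have been proposed as a decidable substitute. We show that the
mean-payoff objective itself is decidable, for arbitrary observations and pure
strategies with unrestricted memory, provided that no strongly connected
component of the arena contains both a positive and a negative cycle. On such
arenas, deciding whether the first player can guarantee a non-negative
mean-payoff is \EXP-complete, for both the $\liminf$ and the $\limsup$
definition, although she may need infinite memory. In particular, one can decide
whether a controller can make the frequency of unobservable errors tend to zero.
When it can, it can limit them to $O(n^{1-\eta})$ in $n$ steps, for some
$\eta>0$. Decidability extends to positive Boolean combinations of such
conditions and parity conditions. For arbitrary weights, we obtain a decidable
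objective between the fixed window and mean-payoff objectives, which asks that
bad windows of a given size have density zero.
\end{abstract}

\section{Introduction}

In a \emph{mean-payoff game}~\cite{em79}, Eve and Adam build an infinite path in
a weighted graph, and Eve wants its long-run average weight to be non-negative.
In synthesis, Eve is a controller and Adam is its environment. A basic use of
the model is to make a specification tolerant. One gives weight $-1$ to errors
and weight $0$ to all other transitions, and a winning strategy is then a
controller whose errors have vanishing frequency.

A controller seldom sees the whole state of its environment. Under \emph{partial
observation}, mean-payoff games are undecidable, whether the average is defined
by a $\limsup$~\cite{ddgrt10} or by a $\liminf$~\cite{hppr18}. Decidability is
known when the weights are visible~\cite{ddgrt10} and for the forcibly
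terminating games of~\cite{hppr18}; finite memory suffices in both cases. It is
also known for multi-dimensional games~\cite{vcdhrr15}, which amount to hiding a
single initial choice of Adam.

Hunter, P\'erez and Raskin~\cite{hpr15} keep the observations arbitrary and
change the objective. They show that the \emph{fixed window} objectives
of~\cite{cdrr15} remain decidable under partial observation. These objectives
are $\omega$-regular, and they require all but finitely many losses to be repaid
promptly. An error is never repaid, so in the application above they allow only
finitely many errors. This is too strong under partial observation, where Eve
may be able to make errors rare without being able to stop them
(Example~\ref{ex:sqrt}).

In this paper we solve the mean-payoff objective exactly in this situation, with
no restriction on the observations. We call a weight function \emph{unmixed} if
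no strongly connected component contains cycles of both signs. Strategies are
pure and must win against every behaviour of Adam. Our results are the
following.
\begin{itemize}
\item First, for unmixed weights, deciding whether Eve can ensure a
  non-negative $\liminf$ mean-payoff is \EXP-complete. It takes polynomial time
  when observations have bounded size (Theorem~\ref{thm:inf}). There is also a
  gap: either Eve can limit her loss over $n$ steps to $O(n^{1-\eta})$ for some
  $\eta>0$, or Adam can force a mean-payoff of at most $-\delta$ for some
  $\delta>0$ (Theorem~\ref{thm:gap}).
\item Second, for arbitrary weights and a given window size, we consider the
  objective asking that bad windows have density zero. It still implies the
  mean-payoff objective, and Eve wins it in strictly more games than the fixed
  window objective. It is decidable, and \EXP-complete when the weights and the
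  window size are in unary (Theorem~\ref{thm:afix}).
\item Finally, we solve games for all positive Boolean combinations of parity
  conditions and conditions of non-negative $\liminf$ or $\limsup$ mean-payoff
  with unmixed weights (Theorem~\ref{thm:bool}). For a fixed combination this
  takes exponential time. With arbitrary weights, Boolean combinations of
  mean-payoff conditions are undecidable even under perfect
  information~\cite{velner15}.
\end{itemize}
All three rest on one dichotomy, Theorem~\ref{thm:dich}, which is proved by a
recursion on the set of states that Eve considers possible.

The closest earlier result is due to Colcombet, Daviaud and
Zuleger~\cite{cdz14}. They compute the growth exponent of a max-plus automaton
over $\mathbb{N}$, which corresponds to a finite-horizon game in which Eve
observes nothing. Their algebraic proof factorizes a complete word, whereas in a
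game the word is built interactively. We decide between linear and sublinear
growth in games, but we do not compute the best exponent. In the same one-player
setting, the growth rate for arbitrary weights can be
approximated~\cite{dgm17}; an approximation alone cannot tell a zero rate from a
small one. The probabilistic analogue of our problem, making the frequency of
errors vanish almost surely in a partially observable Markov decision process,
is undecidable for unrestricted memory~\cite{cc15}.

Some ingredients are borrowed. A similar condition on the signs of cycles is
used for weighted timed games~\cite{bmr18}. Cutting a graph of runs along a
successor-closed set goes back to constructions for B\"uchi
automata~\cite{safra88,kv01}. Playing in ever longer phases is standard for
mean-payoff objectives~\cite{chj05,vcdhrr15}.

\section{Preliminaries}

\paragraph*{Weighted game arenas.}
We use the model of~\cite{hpr15}. A \emph{weighted game arena} (WGA)
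$G=\langle Q,q_I,\Sigma,\Delta,w,\Obs\rangle$ has finite sets $Q$ of states and
$\Sigma\neq\emptyset$ of actions, an initial state $q_I$, transitions
$\Delta\subseteq Q\times\Sigma\times Q$, weights $w:\Delta\to\mathbb{Z}$, and a
partition $\Obs$ of $Q$ into \emph{observations}. Every state has a successor
under every action. Weights are in binary unless stated otherwise, and $W$ is
their largest absolute value. We write $\post_\sigma(B)$ for the set of
$\sigma$-successors of $B\subseteq Q$. A \emph{belief} is a non-empty subset of
an observation.

\paragraph*{Abstract and concrete paths.}
A \emph{concrete path} $\pi=q_0\sigma_0q_1\sigma_1\dots$ follows transitions of
$\Delta$. Its factor from $q_i$ to $q_j$ is $\pi[i..j]$, and
$\pi[..n]=\pi[0..n]$. The weight of a finite path is the sum of the weights of
its transitions. For infinite $\pi$, let $\mpinf(\pi)$ and $\mpsup(\pi)$ be the
$\liminf$ and the $\limsup$ of $w(\pi[..n])/n$. Replacing each state of a
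concrete path by its observation gives an \emph{abstract path}.

A \emph{cost function} is a map $c:\Delta\to\{0,1\}$. The \emph{upper} and
\emph{lower density} of $\pi$ are the $\limsup$ and the $\liminf$ of
$c(\pi[..n])/n$.

\paragraph*{Plays and strategies.}
A \emph{play} $\psi$ is the abstract path of an infinite concrete path from
$q_I$. The concrete paths from $q_I$ that yield $\psi$ are its
\emph{concretizations}. By K\"onig's lemma, an infinite sequence is a play as
soon as all its prefixes are prefixes of plays. A \emph{strategy} for Eve maps
prefixes of plays to actions. We say that Adam \emph{can force} a property if he
can answer each action with an observation so that the outcome is always a play
with that property.

\paragraph*{Objectives.}
An \emph{objective} is a set of plays. Eve \emph{wins} it if it contains all the
plays consistent with one of her strategies. For $\nu\in\mathbb{Q}$ and
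$\ell\ge1$, position $i$ of $\pi$ is \emph{good} if $w(\pi[i..i+j])\ge j\nu$ for
some $1\le j\le\ell$, and \emph{bad} otherwise. A play belongs to
\begin{itemize}
\item $\MPInf(\nu)$ if every concretization has $\mpinf\ge\nu$;
\item $\MPSup(\nu)$ if every concretization has $\mpsup\ge\nu$;
\item $\DirFix(\nu,\ell)$ if no concretization has a bad position;
\item $\Fix(\nu,\ell)$ if every concretization has finitely many bad positions.
\end{itemize}
Shifting and scaling the weights reduces any threshold to $0$, and we omit $\nu$
when it is $0$.

\section{Unmixed Weights and Almost Fixed Windows}

\begin{definition}
A weight function is \emph{unmixed} if no strongly connected component of the
graph $(Q,\Delta)$ contains both a cycle of positive weight and a cycle of
negative weight.
\end{definition}

The condition can be checked in polynomial time, and it holds whenever all
weights are non-positive. For a threshold $\nu$ it must be imposed on $w-\nu$.
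A standard argument with potentials, given in the appendix, reduces unmixed
weights to costs.

\begin{lemma}\label{lem:costs}
Given unmixed $w$, one can compute in polynomial time a cost function $c$ and an
integer $K\ge1$ such that:
\begin{enumerate}
\item every finite concrete path $\chi$ has $w(\chi)\ge-K(c(\chi)+1)$;
\item if an infinite concrete path $\pi$ has positive upper density, then
  $w(\pi[..n])\le-c(\pi[..n])+O(1)$.
\end{enumerate}
Hence $\mpinf(\pi)\ge0$ if and only if $\pi$ has upper density $0$, and
$\mpsup(\pi)\ge0$ if and only if it has lower density $0$.
\end{lemma}

For arbitrary weights we relax the fixed window objective as follows.

\begin{definition}
A play belongs to the \emph{almost fixed window} objective $\AFix(\nu,\ell)$ if,
in each of its concretizations, the number of bad positions below $n$ is $o(n)$.
\end{definition}

\subsection{Relations among objectives}

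\begin{proposition}\label{pro:incl}
In every WGA,
$\DirFix(\nu,\ell)\subseteq\Fix(\nu,\ell)\subseteq\AFix(\nu,\ell)
\subseteq\MPInf(\nu)\subseteq\MPSup(\nu)$.
\end{proposition}

\begin{proof}
Only the third inclusion needs an argument, and we may take $\nu=0$. Scan $\pi$
from position $0$. At a good position, skip a factor of non-negative weight and
length at most $\ell$. At a bad position, skip one transition. If there are
$b_n$ bad positions below $n$, this shows that $w(\pi[..n])\ge-W(b_n+\ell)$.
\end{proof}

The next example is adapted from~\cite[Proposition~1]{hppr18}.

\begin{example}\label{ex:sqrt}
Take states $p,q,s$ forming a single observation, with $p$ initial, and
transitions
\[
p\xrightarrow{a,\,0}p,\quad p\xrightarrow{b,\,-1}p,\quad
p\xrightarrow{a,\,0}q,\quad q\xrightarrow{a,\,-1}q,\quad
q\xrightarrow{b,\,0}s,\quad s\xrightarrow{a,\,0}s,\quad
s\xrightarrow{b,\,0}s.
\]
A strategy is an infinite word. The word $aba^2ba^3b\cdots$ wins $\AFix(1)$: the
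path that stays in $p$ loses $O(\sqrt n)$ in $n$ steps, and every other path
reaches $s$. A word with finitely many $b$'s has a path that stays in $q$. On
any other word, the path that stays in $p$ loses infinitely often, and does so
with positive frequency if the word is ultimately periodic. So Eve wins no
objective $\Fix(\ell)$, and she cannot win \MPInf\ with finite memory.
\end{example}

The objectives \MPInf\ and \MPSup\ also differ for weights in $\{-1,0\}$.
Suppose that Adam secretly chooses, at the start, which of two actions has
weight $-1$. Eve loses \MPInf, but she wins \MPSup\ by alternating the two
actions in blocks of rapidly growing length.

\subsection{Lower bounds}

\begin{lemma}\label{lem:hard}
Deciding whether Eve wins \MPInf, \MPSup\ or $\AFix(\ell)$ is \EXP-hard, even
for weights in $\{-1,0\}$ and fixed $\ell$.
\end{lemma}

\begin{proof}
We reuse the reduction of~\cite[Lemma~1]{hpr15} from safety games with partial
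observation, which are \EXP-complete~\cite{cd10}. Make the unsafe states
absorbing, give their loops weight $-1$, and give all other transitions weight
$0$. A concrete path then meets each of the three requirements exactly when it
avoids the unsafe states.
\end{proof}

\section{Solving cost games}

In this section we prove the dichotomy on which our upper bounds rest. The proof
is an induction, and it needs a class of games slightly larger than those that
come from WGAs.

\paragraph*{Cost games.}
A \emph{cost game} $H$ has a finite set $V$ of positions. Each position has a
finite set of actions, and each action has a finite set of edges, each leading
to a position. In one step, Eve picks an action of the current position and Adam
picks one of its edges. These sets may be empty. A player with no move is
\emph{stuck}, and the game then stops.

Each position $v$ also has a finite set $Q_v$ of \emph{hidden states}, each with
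a \emph{colour}. An edge $e$ from $v$ to $v'$ carries a set of \emph{links}
$(p,q)\in Q_v\times Q_{v'}$, each of cost $0$ or $1$, such that
\begin{description}
\item[(H1)] linked states have the same colour;
\item[(H2)] every state of $Q_{v'}$ is the target of a link of $e$.
\end{description}
For $U\subseteq Q_v$, let $\post_e(U)$ be the set of targets of the links of $e$
that start in $U$.

Hidden states do not affect the moves. A \emph{thread} of a history is a
sequence of links of consecutive edges, each starting where the previous one
ends. It may begin and end at any time. Costs and densities are defined as for
concrete paths. By (H1) and (H2), a thread has a single colour and can be
extended backwards to time $0$.

The size $|H|$ counts positions, actions and edges. The \emph{width} of $H$ is
$\max_v|Q_v|$, and its \emph{defect} is
\[
\max_{v\in V}\ \bigl(|Q_v|-\text{number of colours in }Q_v\bigr).
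\]

\begin{theorem}\label{thm:dich}
Given a cost game $H$ of width at most $k$, where $k\ge1$, one can compute in
time $(|H|\,2^{k^2})^{O(k)}$ a set $\Cheap(H)$ of \emph{cheap} positions with
the following properties, for some integers $C,D,\kappa\ge1$ and some $\delta>0$
depending on $H$.
\begin{description}
\item[(E)] From a cheap position, for every integer $m\ge1$, Eve has a strategy
  that stays in $\Cheap(H)$, never gets her stuck, and ensures that every thread
  of length $n$ costs at most $n/m+Cm^D$.
\item[(A1)] From any other position, for every integer $N\ge1$, Adam can force
  within $\kappa N$ steps that Eve is stuck or that some thread costs at least
  $N$.
\item[(A2)] From any such position, Adam can also force that Eve gets stuck or
  that there is an infinite thread of upper density at least $\delta$.
\end{description}
\end{theorem}

Taking $m>\kappa$ and $N$ large shows that the guarantees in (E) and (A1)
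exclude each other. It follows that giving Eve more actions can only enlarge
$\Cheap(H)$.

The idea of the proof is as follows. Eve plays in rounds, and she wants to end
each round at a moment when all surviving threads cost little compared with its
length. She keeps track of the set $U$ of hidden states in which an expensive
thread may end. She can get rid of $U$ by letting its threads die, or by playing
for so long that their past cost becomes negligible. Either attempt may produce
a new set $U$, so we rank these sets by a least fixpoint. While $U$ cuts a colour
class in two, a thread can cross the cut only once, and we can treat the two
sides as different colours. This lowers the defect and allows a recursive call.
If instead $U$ covers a colour class, then every later state of that colour
inherits the cost, and Adam can add such gains up.

We argue by induction on the defect. Fix $H$, and assume (E), (A1) and (A2) for
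all cost games of smaller defect.

\subsection{The algorithm}

For $X\subseteq V$, let $H_X$ be the game on $X$ that keeps only those actions
all of whose edges lead into $X$. A \emph{pair} is $(v,U)$ with $v\in X$ and
$U\subseteq Q_v$. The set $U$ is \emph{full} if it contains a whole non-empty
colour class of $Q_v$. It is \emph{proper} if it is neither empty nor full.

Let $Y$ be a set of pairs that contains every pair $(v,\emptyset)$ and is
\emph{downward closed}: if $(v,U)\in Y$ and $U'\subseteq U$, then $(v,U')\in Y$.
We define two auxiliary games.

\paragraph*{The idle game.}
The game $\Idle(X,Y)$ is a safety game on pairs, with the moves of $H_X$. An
edge $e$ from $v$ to $v'$ takes $(v,S)$ to $(v',S')$, where $S'$ consists of
$\post_e(S)$ and the targets of the links of $e$ of cost $1$. So, starting from
$S=\emptyset$, the set $S$ records where threads of positive cost end. Eve wins
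if she is never stuck and all pairs visited belong to $Y$. Let $Z(X,Y)$ be the
set of $v\in X$ such that she wins from $(v,\emptyset)$.

\paragraph*{The split game.}
The game $\Split(X,Y)$ is a cost game. Its positions are the triples $(v,U,S)$
with $v\in X$ and $U,S\subseteq Q_v$. We think of $S$ as the set of states that
Eve has \emph{discarded}.
\begin{itemize}
\item If $U$ is not proper, the position is \emph{terminal} and has no hidden
  states. If $(v,U\cup S)\in Y$, it has one action, without edges, so Adam is
  stuck. Otherwise it has no action, so Eve is stuck.
\item If $U$ is proper, the set of hidden states is $Q_v\setminus S$. The new
  colour of a state records its colour in $H$ and whether it belongs to $U$.
  The actions are the $(S',a)$ such that $S\subseteq S'$, $(v,S')\in Y$, and $a$
  is an action of $H_X$ at $v$. Each edge $e$ of $a$, leading to $v'$, gives an
  edge to
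  \[
  (v',\ \post_e(U),\ \post_e(S')).
  \]
  It carries those links of $e$ that join hidden states of the two triples with
  the same new colour.
\end{itemize}

\begin{lemma}\label{lem:defect}
If $H$ has positive defect, then $\Split(X,Y)$ is a cost game of smaller defect.
\end{lemma}

\begin{proof}
Condition (H1) holds by definition. For (H2), let $q\notin\post_e(S')$. It has a
predecessor in $H$, and all its predecessors are outside $S'\supseteq S$. If
$q\in\post_e(U)$, one of them is in $U$. Otherwise all of them are outside $U$.

A proper set $U$ meets some colour class without containing it, so the new
colouring of $Q_v$ has at least one more colour. Deleting a state removes at
most one colour, so deleting $S$ does not increase the number of states minus
the number of colours.
\end{proof}

For $X\subseteq V$, let $Y_0=\{(v,\emptyset):v\in X\}$, and let $Y_{i+1}$ be the
downward closure of
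\[
Y_i\ \cup\ \{(v,Q_v):v\in Z(X,Y_i)\}\ \cup\
\{(v,U):U\text{ is proper and }(v,U,\emptyset)\in\Cheap(\Split(X,Y_i))\}.
\]
If $H$ has defect $0$, there are no proper sets and no split game is needed.
This is the base of the induction. Let $Y(X)$ be the limit of the increasing
sequence $(Y_i)$, and put $Z(X)=Z(X,Y(X))$. We define $\Cheap(H)$ as the limit
of the decreasing sequence
\[
X_0=V,\qquad X_{j+1}=Z(X_j).
\]

\subsection{A strategy for Eve}

\begin{lemma}\label{lem:eve}
Property (E) holds for $H$.
\end{lemma}

\begin{proof}
Let $X=\Cheap(H)$, so that $X=Z(X)$, and choose $R\ge1$ with $Y_R=Y(X)$. Let
$C',D'$ be constants for which (E) holds in all the games $\Split(X,Y_i)$; take
$C'=D'=1$ if the defect is $0$. Given $m$, put $M=6Rm$.

Eve plays in $H_X$, in \emph{rounds}. A round consists of an opening and at most
$R$ stages, and we count time from its start. Suppose that $j$ stages have been
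played, the time is $T$ and the position is $v$. Eve will then hold a set $U$
such that
\begin{quote}
$(*)$\quad $(v,U)\in Y_{R-j}$, and every thread within the round that ends at
time $T$ outside $U$ costs at most $6jT/M$.
\end{quote}

In the opening she follows a winning strategy of $\Idle(X,Y_R)$ for
$C'M^{D'+1}$ steps, and takes the resulting set $S$ as $U$. This gives $(*)$ for
$j=0$. From then on, $1\le C'M^{D'}\le T/M$.

If $U$ is empty, the round ends. Otherwise $(v,U)\in Y_{i+1}\setminus Y_i$ for
some $i<R-j$, and one of two cases applies. In both, Eve reaches a pair of $Y_i$
at a time $T'\le MT$.

\emph{Case 1: $v\in Z(X,Y_i)$.} She follows a winning strategy of
$\Idle(X,Y_i)$ from $(v,\emptyset)$ until time $T'=MT$, and takes the resulting
set $S$ as the new $U$. A thread that ends outside $S$ costs nothing during the
stage and at most $T=T'/M$ before it.

\emph{Case 2: $U\subseteq U^+$ for a proper set $U^+$ such that
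$(v,U^+,\emptyset)$ is cheap in $\Split(X,Y_i)$.} She follows the strategy given
by (E) in that game, with parameter $M$, until she reaches a terminal position
or time $MT$. Let $(v',U',S)$ be the position reached, at time $T'$.

Consider a thread of $H$ that ends at time $T'$ outside $S$. Successors of
discarded states are discarded, so it meets no discarded state during the stage.
It enters the successive images of $U^+$ at most once and never leaves them.
Remove the link on which it enters, if there is one, and its last link. What
remains of it within the stage consists of at most two threads of the split
game. Its cost within the stage is therefore at most
\[
(T'-T)/M+2C'M^{D'}+2\ \le\ 5T'/M .
\]
If the position reached is terminal, then $(v',U'\cup S)\in Y_i$, because Eve is
not stuck. She takes $U'\cup S$ as the new $U$. A thread that ends outside this
set was not in $U^+$ at time $T$, so it cost at most $6jT/M$ before the stage.
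If the position is not terminal, then $T'=MT$. Eve has an action there and $Y_i$
is downward closed, so $(v',S)\in Y_i$. She takes $S$ as the new $U$. Every
thread cost at most $T=T'/M$ before the stage.

In all cases $(*)$ holds for $j+1$. Since $Y_0$ contains only empty sets, the
round ends after at most $R$ stages. Its length $T$ is at most
$L=C'M^{D'+1+R}$, and every thread that spans it costs at most $6RT/M=T/m$.

An arbitrary thread of length $n$ spans some complete rounds and meets at most
two others. So it costs at most $n/m+2L$. This is (E), with $D=D'+1+R$ and
$C=2C'(6R)^D$.
\end{proof}

\subsection{A strategy for Adam}

\begin{lemma}\label{lem:adam}
Let $X\subseteq V$. If the conclusions of (A1) and (A2) hold in $H$ at all
positions outside $X$, then they hold, with other constants, at all positions
outside $Z(X)$.
\end{lemma}

\begin{proof}
If Eve gets stuck in $H$, we are done. If she picks an action that is not in
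$H_X$, Adam leaves $X$ and uses the hypothesis. So we need only describe his
play while she picks actions of $H_X$. Write $Y=Y(X)$. As $Y$ is a downward
closed fixpoint, for every pair $(v,U)\notin Y$:
\begin{enumerate}
\item[(a)] $U\ne\emptyset$ and $v\notin Z(X)$;
\item[(b)] if $U$ is proper, then $(v,U,\emptyset)$ is not cheap in
  $\Split(X,Y)$.
\end{enumerate}
Let $\kappa'$ and $\delta'$ be the constants of $\Split(X,Y)$; take both to be
$1$ if the defect is $0$.

\medskip\noindent\emph{Rounds.}
Adam plays in rounds, each starting in $X\setminus Z(X)$. A round has an opening
followed by stages $0,1,2,\dots$ Stage $i$ begins at a pair $(v,U)\notin Y$ such
that every state of $U$ is the end of a thread within the round of cost at least
$2^i$.

In the opening, Adam forces $\Idle(X,Y)$ out of $Y$, starting from the empty
set. This takes at least one step and at most $b_0$ steps, where $b_0$ is the
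number of pairs. Stage $0$ begins at the pair reached.

Consider stage $i$. If $U$ is full, the round ends. Otherwise, by (b), Adam can
simulate $\Split(X,Y)$ from $(v,U,\emptyset)$ with the strategy given by (A1)
for $N=2^{i+1}+1$. He must supply the discarded sets himself. When the
simulation is at $(v',U',S)$, let $S'$ be the set of states of $Q_{v'}$ that are
the end of a thread of $H$, within the stage, of cost at least $2^{i+1}$. Costs
are non-negative, so $S\subseteq S'$. He applies the first of these rules that
fits.
\begin{enumerate}
\item If $(v',S')\notin Y$, stage $i+1$ begins at this pair.
\item If $(v',U',S)$ is terminal, the round ends.
\item He answers Eve's next action $a$ as his strategy answers $(S',a)$.
\end{enumerate}
Every link in the simulation starts outside the current set $S'$. So no thread
of the simulation costs more than $2^{i+1}$. By (A1), the stage therefore lasts
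at most $\kappa'(2^{i+1}+1)$ steps, and Adam is never stuck in the simulation.
Under rule~2 this means that $(v',U'\cup S)\notin Y$. As $(v',S)\in Y$, the set
$U'$ is then non-empty, and hence full. However the round ends, (a) shows that
another one can start. With $b=b_0+8\kappa'$, the opening and stages $0,\dots,i$
together take at most $b2^i$ steps.

If a round ends in stage $i$, we call $2^i$ its \emph{yield}. At that moment the
image of $U$ contains a non-empty colour class, and we \emph{credit} the round
to one such colour. Every state of this class is the end of a thread within the
round that has collected cost $2^i$ by the beginning of stage $i$.

Take finitely many rounds credited to the same colour. Starting from the last of
them and extending backwards by (H1) and (H2), we find a single thread from time
$0$ that collects all their yields in this way. By K\"onig's lemma, the same
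holds for infinitely many rounds. Note also that at most $k$ colours ever occur,
since each of them occurs at time $0$.

\medskip\noindent\emph{Proof of (A1).}
Suppose that no thread has reached cost $N$. Then the yields credited to each
colour sum to less than $N$, so the completed rounds have taken at most $bkN$
steps. The current round is in its opening or in a stage $i$ with $2^i<N$, so it
has taken at most $bN$ steps. Thus at most $b(k+1)N$ steps have been played.

\medskip\noindent\emph{Proof of (A2).}
A round with infinitely many stages need not produce an expensive infinite
thread, so we modify the strategy. In a round that starts at time $T$, call
stage $i$ \emph{final} if $i$ is least with $2^i\ge T$. If $U$ is proper in the
final stage, Adam follows the strategy given by (A2) in the split game, always
taking $S'=\emptyset$. If this lasts forever, he obtains a thread of upper
density at least $\delta'$, and it is also a thread of $H$. Otherwise the
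simulation reaches a terminal position $(v',U',\emptyset)$ with
$(v',U')\notin Y$. Then $U'$ is full, and the round ends and is credited as
before.

It remains to consider plays with infinitely many rounds. Suppose first that
infinitely many of them reach their final stage. Infinitely many of these are
credited to one colour, and we take a thread that collects their yields. Each
such final stage $i$ begins by time $T+b2^i\le(b+1)2^i$, and the thread has then
cost at least $2^i$. Its upper density is at least $1/(b+1)$.

Otherwise, the yield of every sufficiently late round is at least its length
divided by $b$. When such a round ends at time $n$, the yields so far sum to at
least $n/b-O(1)$. Some colour holds a $1/k$ share of this sum infinitely often.
A thread that collects the yields of that colour has upper density at least
$1/(bk)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
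Lemma~\ref{lem:eve} gives (E). Applying Lemma~\ref{lem:adam} to
$X_0,X_1,\dots$ in turn gives (A1) and (A2); its hypothesis is vacuous for
$X_0=V$.

By Lemma~\ref{lem:defect}, the recursion has depth at most $k$. Passing to a
split game multiplies the size by $2^{O(k)}$ and does not increase the width. So
every game in the recursion has size at most $s=|H|\,2^{O(k^2)}$. Each makes at
most $(s+1)(2^ks+1)$ recursive calls and solves as many safety games of size at
most $2^ks$. The total time is $s^{O(k)}$.
\end{proof}

\section{Solving \MPInf\ games}

Let $G$ have unmixed weights, and let $c$ and $K$ be given by
Lemma~\ref{lem:costs}. The usual subset construction~\cite{reif84} turns $G$
into a cost game $H(G)$. Its positions are the beliefs. The hidden states of a
belief $B$ are its elements, all of one colour, and its actions are those of
$\Sigma$. Action $\sigma$ has an edge to each non-empty set
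$B'=\post_\sigma(B)\cap o$ with $o\in\Obs$. The links of this edge are the
$\sigma$-transitions from $B$ to $B'$, with the costs given by $c$.

No player is ever stuck in $H(G)$. Histories from $\{q_I\}$ correspond to
prefixes of plays, and infinite threads from time $0$ correspond to
concretizations.

\begin{theorem}\label{thm:gap}
For a WGA $G$ with unmixed weights, the following are equivalent.
\begin{enumerate}
\item The position $\{q_I\}$ is cheap in $H(G)$.
\item There are $\eta,\beta>0$ and a strategy for Eve under which every
  concretization $\pi$ of every play satisfies
  $w(\pi[..n])\ge-\beta n^{1-\eta}$ for all $n\ge1$.
\item Eve wins \MPInf.
\item There is a polynomial $P$ such that Eve wins $\DirFix(-1/m,P(m))$ for
  every integer $m\ge1$.
\item Eve wins $\MPInf(-1/m)$ for every integer $m\ge1$.
\end{enumerate}
If they fail, there is $\delta>0$ such that Adam can force a play that has a
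concretization with $\mpinf\le-\delta$.
\end{theorem}

\begin{proof}
($1\Rightarrow2$) Divide time into epochs of lengths $2^0,2^1,2^2,\dots$ In
epoch $j$, Eve starts the strategy of (E) afresh with
$m=\lceil2^{j/(D+1)}\rceil$. She can do so because these strategies stay in
cheap positions. A thread costs $O(2^{jD/(D+1)})$ within epoch $j$, and hence
$O(n^{D/(D+1)})$ within the first $n$ steps. Lemma~\ref{lem:costs} gives the
claim with $\eta=1/(D+1)$.

($1\Rightarrow4$) Eve uses (E) with parameter $M=2Km$. Put $\ell=M(CM^D+1)$,
which is a polynomial in $m$. Every factor of length $\ell$ of a concretization
has weight at least $-K(\ell/M+CM^D+1)=-\ell/m$.

The implications $2\Rightarrow3\Rightarrow5$ are immediate, and $4\Rightarrow5$
follows from Proposition~\ref{pro:incl}. Finally, suppose that 1 fails. By (A2),
Adam can force an infinite thread of upper density at least $\delta$. It extends
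backwards to a concretization, which has $\mpinf\le-\delta$ by
Lemma~\ref{lem:costs}. So 5 fails too.
\end{proof}

If all observations have size at most $k$, then $H(G)$ has width at most $k$ and
size $2^k|G|^{O(1)}$. Together with Theorem~\ref{thm:dich} and
Lemma~\ref{lem:hard}, this proves the following.

\begin{theorem}\label{thm:inf}
For WGAs with unmixed weights, deciding whether Eve wins \MPInf\ is
\EXP-complete. If all observations have size at most $k$, it can be done in time
$(|G|\,2^{k^2})^{O(k)}$.
\end{theorem}

\subsection{An algorithm for \AFix\ games}

We now allow arbitrary weights. As in the automaton used for \Fix\ games
in~\cite{hpr15}, we follow one window at a time, chosen non-deterministically.

\begin{theorem}\label{thm:afix}
Given any WGA and any $\ell\ge1$, it is decidable whether Eve wins
$\AFix(\ell)$. The problem is \EXP-complete when $\ell$ and the weights are in
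unary.
\end{theorem}

\begin{proof}
We build a WGA $G'$ with weights in $\{-1,0\}$. Its states are the triples
$(p,j,x)$ with $p\in Q$, $0\le j<\ell$ and $-jW\le x\le0$. It starts in
$(q_I,0,0)$, and its observations depend only on $p$, as in $G$. For each
transition $t=(p,\sigma,q)$ of $G$, the state $(p,j,x)$ has
\begin{itemize}
\item a $\sigma$-transition to $(q,0,0)$, whose weight is $-1$ if $j=\ell-1$ and
  $x+w(t)<0$, and $0$ otherwise;
\item a $\sigma$-transition of weight $0$ to $(q,j+1,x+w(t))$, provided that
  $j<\ell-1$ and $x+w(t)<0$.
\end{itemize}
The two arenas have the same plays. Let $\pi$ be a concrete path of $G$ from
$q_I$, with $b_n$ bad positions below $n$. A path of $G'$ that projects to $\pi$
loses $1$ only after following, for $\ell$ steps, a window that starts at a bad
position. So it loses at most $b_n$ in $n$ steps. Conversely, the path that
always follows the earliest bad position not yet passed loses at least
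$b_n/\ell-1$. Hence $\AFix(\ell)$ in $G$ coincides with \MPInf\ in $G'$. We
conclude by Theorem~\ref{thm:inf} and Lemma~\ref{lem:hard}.
\end{proof}

\section{Solving \MPSup\ games}

For \MPSup, Eve may attend to different concretizations at different times. We
handle this by cutting the play into phases, which serve as the moves of a
parity game. The same argument applies to combinations of objectives.

Consider an arena with several weight functions and several priority functions
$\Delta\to\mathbb{N}$. An \emph{atom} is one of the following conditions on an
infinite concrete path:
\begin{itemize}
\item a \emph{parity atom}: for a given priority function, the largest priority
  seen infinitely often is even;
\item an \emph{inf-atom} or a \emph{sup-atom}: for a given unmixed weight
  function, $\mpinf\ge0$ or $\mpsup\ge0$, respectively.
\end{itemize}

\begin{theorem}\label{thm:bool}
Let $\varphi$ be built by conjunction and disjunction from parity atoms and from
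inf- and sup-atoms with unmixed weights. It is decidable whether Eve has a
strategy under which all concretizations of all plays satisfy $\varphi$. For
fixed $\varphi$, the problem is in \EXP.
\end{theorem}

Number the inf- and sup-atoms $1,\dots,d$, and let $c_1,\dots,c_d$ be their cost
functions from Lemma~\ref{lem:costs}. Write $[d]=\{1,\dots,d\}$.

\paragraph*{Types and summaries.}
The \emph{type} of a finite concrete path consists of its first state, its last
state and, for each parity atom, its largest priority ($0$ if the path is
empty). A \emph{summary} is $(\Theta,S)$, where $\Theta$ is a set of types whose
last states form a belief, and $S\subseteq\Theta\times[d]$.

A \emph{phase} is a finite non-empty abstract path played from a belief $B$. Its
\emph{paths} are the concrete paths that start in $B$ and agree with it. In a
summary of a phase, $\Theta$ will be the set of their types, and
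$(\theta,i)\in S$ will mean that a path of type $\theta$ may be expensive for
$c_i$.

For a belief $B$ and a set $F$ of summaries, we define a cost game $H(B,F)$. Its
positions are the summaries and a separate initial position
$(\Theta_B,\emptyset)$, where $\Theta_B$ consists of the types of the empty
paths in $B$. The hidden states of $(\Theta,S)$ are the elements of
$(\Theta\times[d])\setminus S$, all of one colour. Its actions are the
$(S',\sigma)$ with $S\subseteq S'$, $(\Theta,S')\in F$ and $\sigma\in\Sigma$. At
the initial position they are instead all the $(\emptyset,\sigma)$.

The action $(S',\sigma)$ has one edge for each observation $o$ that can follow.
Extending the types $\theta\in\Theta$ by the $\sigma$-transitions $t$ into $o$
gives a set $\Theta'$ of types $\theta t$. The edge leads to $(\Theta',S'')$,
where $S''$ consists of the $(\theta t,i)$ with $(\theta,i)\in S'$. It links
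$(\theta,i)$ to $(\theta t,i)$, at cost $c_i(t)$, whenever
$(\theta t,i)\notin S''$. Conditions (H1) and (H2) hold, and Adam is never
stuck.

We call $F$ \emph{enforceable from $B$} if the initial position of $H(B,F)$ is
cheap. By the remark after Theorem~\ref{thm:dich}, supersets of enforceable sets
are enforceable. The empty set is not enforceable. The set of all summaries is,
because Eve can discard everything after one step.

\begin{lemma}\label{lem:phase}
There are integers $C,D,\kappa\ge1$ such that the following hold for all $B$ and
$F$.
\begin{enumerate}
\item Suppose that $F$ is enforceable from $B$, and let $m,n\ge1$. Eve can play
  a phase of length $n$ from $B$ and then name $S$ with $(\Theta,S)\in F$, where
  $\Theta$ is the set of types of its paths. She can do this so that, whenever
  $(\theta,i)\notin S$, every path $\chi$ of type $\theta$ has
  $c_i(\chi[..t])\le t/m+Cm^D$ for all $t\le n$.
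\item Suppose that it is not, and let $N\ge1$. Adam can force a phase from $B$
  of length at most $\kappa N$ with $(\Theta,S_N)\notin F$. Here $S_N$ is the
  set of $(\theta,i)$ such that some path of type $\theta$ has $c_i$-cost at
  least $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many games $H(B,F)$, so the constants can be chosen
uniformly. For the first claim, Eve follows (E) for $n$ steps and names the set
in her next action. Successors of discarded states are discarded, so a path of
type $\theta$ with $(\theta,i)\notin S$ gives a thread of $H(B,F)$.

For the second, Adam follows (A1) for $N+1$. As long as it is legal, he reads
Eve's action $\sigma$ as $(S_N,\sigma)$, with $S_N$ computed on the phase so
far. This is legal at the first step, and $S_N$ always contains the states
already discarded. No thread of the simulation costs more than $N$. So within
$O(N)$ steps it must become illegal, which means that $(\Theta,S_N)\notin F$.
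\end{proof}

\paragraph*{A parity game on phases.}
A \emph{trace} of a sequence of summaries $(\Theta_j,S_j)_{j\ge0}$ is a sequence
of types $\theta_j\in\Theta_j$, each starting in the last state of the previous
one. We evaluate atoms on a trace as follows. A parity atom is read off the
priorities in the types. An inf-atom $i$ holds if $(\theta_j,i)\notin S_j$ for
all but finitely many $j$. A sup-atom $i$ holds if $(\theta_j,i)\notin S_j$ for
infinitely many $j$. The sequence of summaries is \emph{valid} if all its traces
satisfy $\varphi$.

A non-deterministic B\"uchi automaton recognizes the invalid sequences by
guessing a trace and the atoms that fail on it. For fixed $\varphi$ it has
polynomially many states. A B\"uchi automaton with $n$ states has an equivalent
deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$
priorities~\cite{piterman07}. Complementing it gives a deterministic parity
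automaton $\mathcal{A}$ for the valid sequences.

Let $\mathcal{P}$ be the following parity game. At $(B,z)$, where $B$ is a
belief and $z$ is a state of $\mathcal{A}$, Eve picks a set $F$ enforceable from
$B$. Adam picks $(\Theta,S)\in F$. The next belief is the set of last states of
$\Theta$, and $\mathcal{A}$ reads $(\Theta,S)$. The game starts from $\{q_I\}$
and the initial state of $\mathcal{A}$, and Eve wins if $\mathcal{A}$ accepts.
One of the two players has a positional winning strategy~\cite{ej91}.

\begin{lemma}\label{lem:sound}
If Eve wins $\mathcal{P}$, then she can ensure that all concretizations satisfy
$\varphi$.
\end{lemma}

\begin{proof}
Put $m_j=j+1$, and fix times $0=T_0<T_1<\cdots$ with $T_{j+1}\ge m_jT_j$ and
$T_{j+1}\ge Cm_{j+1}^{D+1}$. From time $T_j$ to time $T_{j+1}$, Eve applies
Lemma~\ref{lem:phase}(1) with $m=m_j$ to the set $F$ prescribed by her winning
strategy in $\mathcal{P}$. She treats the resulting summary as Adam's answer.
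The sequence of summaries is then valid.

A concretization $\pi$ determines a trace $(\theta_j)$, which satisfies
$\varphi$. As $\varphi$ has no negations, it suffices to show that every atom
true on the trace is true on $\pi$. This is clear for parity atoms. If
$(\theta_j,i)\notin S_j$, then
\[
c_i(\pi[..T_{j+1}])\ \le\ T_j+T_{j+1}/m_j+Cm_j^D\ \le\ 3T_{j+1}/m_j .
\]
If this happens infinitely often, then $\pi$ has lower density $0$ for $c_i$,
which settles sup-atoms. If moreover $(\theta_{j+1},i)\notin S_{j+1}$, then for
$T_{j+1}\le t\le T_{j+2}$ we have
\[
c_i(\pi[..t])\ \le\ 3T_{j+1}/m_j+t/m_{j+1}+Cm_{j+1}^D\ \le\ 5t/m_j .
\]
If this happens for all large $j$, then $\pi$ has upper density $0$, which
settles inf-atoms.
\end{proof}

\begin{lemma}\label{lem:complete}
If Adam wins $\mathcal{P}$, then he can force a play with a concretization that
violates $\varphi$.
\end{lemma}

\begin{proof}
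Fix a positional winning strategy for Adam. At $(B,z)$, let $F$ be the set of
summaries that it never picks there, whatever Eve proposes. This set is not
enforceable, since otherwise he would have to answer it with one of its
elements. In phase $j$, starting at time $T_j$, Adam applies
Lemma~\ref{lem:phase}(2) to $F$ with $N=T_j+1$. The resulting summary
$(\Theta_j,S_j)$ is his answer to some proposal of Eve. The sequence of
summaries is therefore consistent with his strategy, and so it has a trace
$(\theta_j)$ that violates $\varphi$. Note that
$T_{j+1}+1\le(\kappa+1)(T_j+1)$.

We build a concretization $\pi$ by choosing a path of type $\theta_j$ in each
phase $j$. If $(\theta_j,i)\in S_j$, we can \emph{serve} atom $i$ in that phase
by choosing a path of $c_i$-cost at least $T_j+1$. An inf-atom that fails on the
trace can be served in infinitely many phases. A sup-atom that fails can be
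served in all but finitely many. Reserve a set of pairwise non-consecutive
phases in which every failing inf-atom is served infinitely often. In the other
phases, from some point on, serve the failing sup-atoms in cyclic order. Each of
them is eventually served at least once in any $2d$ consecutive phases.

If atom $i$ is served in phase $j$, then
$c_i(\pi[..T_{j+1}])\ge T_{j+1}/(\kappa+1)$. So $\pi$ has positive upper density
for every failing inf-atom. Now let $i$ be a failing sup-atom, and let $t$ lie
in a late phase. The atom was served in one of the $2d$ preceding phases, so
$c_i(\pi[..t])\ge t/(\kappa+1)^{2d+1}$ and the lower density is positive. Parity
atoms have the same value on $\pi$ as on the trace. Thus every atom that fails
on the trace fails on $\pi$, and $\pi$ violates $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bool}]
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it suffices to solve
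$\mathcal{P}$. This game is finite, and it is computable by
Theorem~\ref{thm:dich}.

For fixed $\varphi$, we avoid listing the doubly exponentially many sets $F$.
The winning region of a parity game is a nested fixpoint of the controllable
predecessor operator, with one fixpoint per priority~\cite{ej91}. There are
exponentially many positions $(B,z)$ and polynomially many priorities, so
exponentially many evaluations of the operator suffice. Eve can force the next
position into a given set exactly when the set of all summaries leading there is
enforceable. Testing this means solving one cost game of exponential size and
polynomial width, which takes exponential time by Theorem~\ref{thm:dich}.
\end{proof}

Taking $\varphi$ to be a single sup-atom and using Lemma~\ref{lem:hard}, we
obtain the following.

\begin{corollary}
For WGAs with unmixed weights, deciding whether Eve wins \MPSup\ is
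\EXP-complete.
\end{corollary}

\appendix

\section{Proof of Lemma~\ref{lem:costs}}

\begin{proof}
In each strongly connected component without a positive cycle, fix a root. Let
$h(q)$ be the largest weight of a path within the component from the root to
$q$. These numbers can be computed in polynomial time, and $|h(q)|\le|Q|W$. For
a transition $t=(p,\sigma,q)$ within such a component, the integer
$w'(t)=w(t)+h(p)-h(q)$ is non-positive. Put $c(t)=1$ if $w'(t)<0$, and $c(t)=0$
otherwise. Then
\[
-(2|Q|+1)W\cdot c(t)\ \le\ w'(t)\ \le\ -c(t),
\]
and the sums of $w$ and $w'$ along a path within the component differ by at most
$2|Q|W$. Give cost $0$ to all other transitions.

A component with a positive cycle has no negative cycle, so every path within it
has weight at least $-|Q|W$. A finite path consists of at most $|Q|$ pieces
within components, joined by fewer than $|Q|$ transitions. Adding up the bounds
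gives the first claim, with $K=3|Q|^2W+1$.

An infinite path eventually stays in one component. If its upper density is
positive, that component has no positive cycle, and the second claim follows
from $w'\le-c$. Dividing the two claims by $n$ and taking limits gives the last
assertion.
\end{proof}

\end{document}
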